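\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem*{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\journal{}

\begin{document}
\begin{frontmatter}

\title{Model Reference Adaptive Control of Piecewise Affine Systems: The Exact Dwell Time for Prescribed Performance under Worst-Case Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we determine how fast an uncertain piecewise affine system may switch if a mode-dependent norm of the state tracking error must stay below an exponential performance function with a positive limit, from every initial error inside that bound. We assume Hurwitz reference subsystems, the usual matching conditions, known control directions, exact state and mode measurements, and unconstrained inputs. Each subsystem is assigned a threshold, defined by a minimum-time problem that involves only design data. If the dwell times are positive and reach these thresholds, an adaptive controller meets the bound. If the reference state is also bounded, all signals are bounded and, without disturbances, the error tends to zero. If one dwell time is shorter, no causal controller meets the bound for all such initial errors and all switching signals with these dwell times, even when the parameters are known. An eigenvalue test decides whether the thresholds are finite. In the benchmark of Liu and Buss, the required dwell time drops from $24$\,s to $0.07$\,s. For unmatched disturbances with a known positive bound and any class of switching signals, sliding modes included, the same adaptation laws come arbitrarily close to the best performance attainable with known parameters, measured disturbances and uniformly bounded signals.
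\end{abstract}

\end{frontmatter}

\section{Introduction}

Piecewise affine (PWA) systems describe plants whose dynamics change from one operating region to another. When the subsystem parameters are uncertain, model reference adaptive control (MRAC) can make the plant follow a PWA reference system, and a basic question is how much switching the adaptive loop tolerates. A common Lyapunov matrix permits arbitrarily fast switching \citep{diBernardo2013,diBernardo2016,Patel2023}, and switched MRAC has also been formulated for Filippov solutions \citep{Anderson2020}. Without a common Lyapunov matrix, stability has been established under sufficient dwell time conditions \citep{Sang2012,Kersting2017}. Asymptotic tracking was obtained with time-varying Lyapunov matrices by \citet{Yuan2017} and under an average dwell time by \citet{LiuLiu2022}.

Applications often need a bound on the transient as well. Prescribed performance control \citep{Bechlioulis2008} and barrier Lyapunov functions \citep{Tee2009} provide such bounds for output errors, and \citet{LiuGao2022} treat the outputs of PWA systems. For the full state of a non-switched plant, there are set-theoretic MRAC \citep{Arabi2018,Arabi2019} and designs with an auxiliary or modified reference model \citep{Anderson2021,Fisher2025}. For switched plants, \citet{Snyder2021} derive transient bounds by $\mathcal{L}_1$ adaptive control, using known uncertainty sets and a sufficient dwell time.

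The closest work is \citet{LiuBuss2021}. They keep a mode-dependent norm of the state tracking error below a user-defined function by means of a scalar barrier that is enlarged at every switch. Their Theorem~1 needs a decay rate condition and a dwell time, both computed from extreme eigenvalues of Lyapunov matrices. These conditions are only sufficient, and sliding modes are left for future work. For systems with known parameters, \citet{Danielson2019} give necessary and sufficient conditions for constraint satisfaction under a dwell time, in terms of a coupled family of control invariant sets. We are not aware of an exact condition for the adaptive problem.

This paper makes two contributions. The first is a necessary and sufficient dwell time condition for the problem of \citet{LiuBuss2021}, under their assumptions on the plant (Theorem~\ref{thm:main}). An identity satisfied by the exponential performance function reduces the game against the switching signal to one open-loop problem per subsystem. An adaptive controller attains the resulting threshold, including equality when the threshold is positive. The decay rate condition is likewise replaced by an exact one (Lemma~\ref{lem:finite}). Necessity refers to switching about which only the dwell times and the possible transitions are known, so a particular partition might allow less. For the benchmark, we also prove a lower bound for the actual partition. The second contribution concerns unmatched disturbances with a known bound. For any class of switching signals, parameter uncertainty does not change the optimal performance level (Theorem~\ref{thm:robust}), and no projection or parameter bounds are needed.

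Our controller combines known devices. It makes the error follow a simulated trajectory, as in the control with a guide of \citet{Krasovskii1988}. The mismatch is fed back into the simulation, as in closed-loop reference models \citep{Gibson2013}. It is confined by a set-theoretic barrier with a dead zone \citep{Peterson1982}.

Section~\ref{sec:pre} states the problem. Section~\ref{sec:design} presents the thresholds, the controller and the main theorem. Section~\ref{sec:robust} deals with disturbances, and Section~\ref{sec:example} with the benchmark.

\textit{Notations:} $\|\cdot\|$ is the Euclidean norm or its induced matrix norm, and $\|y\|_{P_i}=(y^TP_iy)^{1/2}$. $B^+$ is the pseudoinverse of $B$, and $H_{\E}(q)=\max_{y\in\E}q^Ty$ is the support function of $\E$. The initial time is $t_0=0$. Differential equations hold almost everywhere (a.e.).

\section{Preliminaries and Problem Statement}
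\label{sec:pre}

With $\I=\{1,\dots,s\}$, the plant and the reference system are
\begin{align}
\dot x&=\sum_{i\in\I}\chi_i(t)(A_ix+B_iu_i+f_i)+d(t),\label{eq:plant}\\
\dot x_m&=\sum_{i\in\I}\chi_i(t)(A_{mi}x_m+B_{mi}r+f_{mi}).\label{eq:ref}
\end{align}
Here $x,x_m\in\R^n$, and $u_i\in\R^p$ is the control applied in mode $i$. The input $r(t)\in\R^p$ is bounded and piecewise continuous. The disturbance $d$ is measurable with $\|d(t)\|\le\bar d$, where $\bar d\ge0$ is known. The signals $x$ and $\chi$ are measured, while $A_i,B_i,f_i$ are unknown.

In a PWA system, $\chi_i$ indicates the region $\Omega_i$. We allow any measurable $\chi$ with $\chi_i\ge0$ and $\sum_i\chi_i=1$, where fractional values describe sliding modes. A guarantee proved for all signals in a class holds along every state-dependent solution whose signal belongs to that class. We write $A_m(t)=\sum_i\chi_i(t)A_{mi}$.

\begin{assumption}\label{ass}
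Each $A_{mi}$ is Hurwitz. There are unknown gains such that
\[
A_{mi}=A_i+B_iK_{xi}^*,\qquad B_{mi}=B_iK_{ri}^*,\qquad f_{mi}=f_i+B_iK_{fi}^*,
\]
and known invertible matrices $S_i$ such that $M_i=(K_{ri}^*S_i)^{-1}$ is symmetric and positive definite.
\end{assumption}

These are the assumptions of \citet{LiuBuss2021}. For a given reference system and given $S_i$, we call a plant satisfying them \emph{admissible}. For such a plant, $M_iS_i^TB_{mi}^T=B_i^T$, and under any control the error $e=x-x_m$ obeys
\begin{equation}\label{eq:err}
\dot e=A_me+\sum_i\chi_iB_{mi}\big[(K_{ri}^*)^{-1}(u_i-K_{xi}^*x-K_{fi}^*)-r\big]+d.
\end{equation}

Let $P_i$ be symmetric positive definite weights. They need not solve Lyapunov equations. Put $\|e\|_P=\max\{\|e\|_{P_i}:\chi_i(t)>0\}$, which for ordinary switching is the norm of the active mode. The requirement is
\begin{equation}\label{eq:goal}
\|e(t)\|_P<\rho(t)=(\rho_0-\rho_\infty)\ee^{-lt}+\rho_\infty\qquad\text{for all }t\ge0,
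\end{equation}
with $\rho_0>\rho_\infty>0$ and $l>0$. We use the constants
\[
a=\max_i\|A_{mi}\|,\qquad c_P=\max_i\|P_i\|^{1/2},\qquad l_0=-\frac{\dot\rho(0)}{\rho_0}=l\Big(1-\frac{\rho_\infty}{\rho_0}\Big).
\]

An ordinary switching signal is a right-continuous, piecewise constant $\sigma:[0,\infty)\to\I$ with $\chi_{\sigma(t)}(t)=1$ and switching instants $t_1<t_2<\cdots$. Let $\J_i\subset\I\setminus\{i\}$ contain the modes that may follow $i$, for example the neighbouring regions or all other modes. For $\tau=(\tau_1,\dots,\tau_s)\in(0,\infty)^s$, the class $\Sigma(\tau)$ consists of the signals with
\[
\sigma(t_{k+1})\in\J_{\sigma(t_k)},\qquad t_{k+1}-t_k\ge\tau_{\sigma(t_k)},\qquad k\ge0.
\]
The number of switches may be finite or zero. A controller is \emph{causal} if, for fixed initial data and $r$, two pairs $(\chi,d)$ that agree a.e.\ on $[0,t]$ produce inputs that agree a.e.\ on $[0,t]$. Its inputs need only be locally integrable.

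\begin{problem}
For $d=0$, find all $\tau$ for which \eqref{eq:goal} can be enforced for every $\sigma\in\Sigma(\tau)$ from every initial error with $\|e(0)\|_P<\rho_0$. For these $\tau$, construct a controller that does so for every admissible plant.
\end{problem}

\section{Adaptive Control Design}
\label{sec:design}

We first define the thresholds and the error trajectories that attain them. We then give adaptation laws that keep the unknown plant near these trajectories, and finally analyse the closed loop.

\subsection{Auxiliary Error Trajectories}

Let $N_i=I-B_{mi}B_{mi}^+$ be the orthogonal projection onto $\ker B_{mi}^T$, and let
\[
\E_i=\{y:\|y\|_{P_i}\le1\},\qquad \F_i=\E_i\cap\bigcap_{j\in\J_i}\E_j .
\]
In mode $i$ the error must stay in $\rho(t)\E_i$. Once a switch is possible, it must stay in $\rho(t)\F_i$. Accordingly, a \emph{transfer of duration $T$ from $\xi$} in mode $i$ is a measurable $y:[0,\infty)\to\R^n$ such that, for a.e.\ $t$,
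\begin{gather}
N_iy(t)=N_i\xi+\int_0^tN_iA_{mi}y(t')\dd t',\label{eq:T1}\\
y(t)\in\rho(t)\E_i\ \text{ if }t<T,\qquad y(t)\in\rho(t)\F_i\ \text{ if }t\ge T.\label{eq:T2}
\end{gather}
Equation \eqref{eq:T1} is the part of \eqref{eq:err} that no input can change. The threshold of mode $i$ is
\begin{equation}\label{eq:tau}
\tau_i^*=\inf\{T\ge0:\text{every }\xi\in\rho_0\E_i\text{ has a transfer of duration }T\},
\end{equation}
with $\inf\emptyset=\infty$. It does not involve the unknown parameters. For fixed $\xi$ and $T$, finding a transfer is a convex feasibility problem, and its dual certifies lower bounds.

\begin{lemma}\label{lem:dual}
A transfer of duration $T$ from $\xi$ exists if and only if
\begin{equation}\label{eq:dual}
q(0)^T\xi\le\int_0^T\rho\,H_{\E_i}(\dot q+A_{mi}^Tq)\dd t+\int_T^\infty\rho\,H_{\F_i}(\dot q+A_{mi}^Tq)\dd t
\end{equation}
for all compactly supported Lipschitz functions $q:[0,\infty)\to\ker B_{mi}^T$. In particular, the feasible pairs $(\xi,T)$ form a closed set, and a finite infimum in \eqref{eq:tau} is attained.
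\end{lemma}

The proof is in \ref{app:dual}. Whether $\tau_i^*$ is finite depends on the generalized eigenvalue
\[
\alpha_i=\min\{-q^TA_{mi}P_i^{-1}q:\ B_{mi}^Tq=0,\ q^TP_i^{-1}q=1\},
\]
where $\alpha_i=\infty$ if $\ker B_{mi}^T=\{0\}$. This quantity is familiar from the state feedback synthesis of invariant ellipsoids \citep{Boyd1994}.

\begin{lemma}\label{lem:finite}
We have $\tau_i^*<\infty$ if and only if $l_0\le\alpha_i$. If $l_0<\alpha_i$ and $\mu_i\ge1$ satisfies $P_j\preceq\mu_iP_i$ for all $j\in\J_i$, then
\[
\tau_i^*\le\frac{\ln\sqrt{\mu_i}}{\alpha_i-l_0}.
\]
\end{lemma}

The proof is in \ref{app:finite}. A transfer may jump in the actuated directions. The next lemma, proved in \ref{app:real}, realizes it with bounded inputs at an arbitrarily small loss.

\begin{lemma}\label{lem:real}
Let $\tau_i\in(0,\infty)$, $\tau_i\ge\tau_i^*$ and $\delta>0$. There are a constant $c$ and finitely many functions with the following property. For each $\xi\in\R^n$, a linear combination $v_i^\xi$ of these functions satisfies $\|v_i^\xi(t)\|\le c\|\xi\|$, and the solution $y_i^\xi$ of $\dot y=A_{mi}y+B_{mi}v_i^\xi$, $y(0)=\xi$, tends to zero and satisfies
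\begin{equation}\label{eq:real}
\|y_i^\xi(t)\|_{P_j}\le(1+\delta)\|\xi\|_{P_i}\frac{\rho(t)}{\rho_0}
\end{equation}
for $j=i$ and $t\ge0$, as well as for $j\in\J_i$ and $t\ge\tau_i$.
\end{lemma}

\subsection{Adaptation Laws}

Choose constants $\epsilon>0$ and $\bar w>\bar d+a\epsilon$. The controller simulates the auxiliary error
\begin{equation}\label{eq:guide}
\dot z=\sum_i\chi_i(A_{mi}z+B_{mi}v_i)+w,\quad z(0)=e(0),\qquad w=\bar w\eta,\quad\eta=\frac{e-z}{\epsilon}.
\end{equation}
The \emph{auxiliary law} $v_i=v_i(t,z)$ is specified later. It must be measurable in $t$ and uniformly Lipschitz in $z$, with $v_i(\cdot,0)$ locally bounded. It may be redefined from past data at instants that do not accumulate.

With the dead zone radius $\eta_0=\bar d/(\bar w-a\epsilon)\in[0,1)$, define
\[
\phi(\zeta)=\frac{\max\{0,\zeta-\eta_0^2\}^2}{1-\zeta}\quad(0\le\zeta<1),\qquad\phi_d=\phi'(\|\eta\|^2).
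\]
The derivative $\phi'$ is locally Lipschitz, nonnegative, and zero on $[0,\eta_0^2]$. Writing $K_i=[K_{xi},K_{ri},K_{fi}]$, the control and adaptation laws are
\begin{equation}\label{eq:law}
u_i=K_i\omega_i,\qquad
\omega_i=\begin{bmatrix}x\\ r+v_i\\ 1\end{bmatrix},\qquad
\dot K_i=-\frac{\chi_i\phi_d}{\epsilon}S_i^TB_{mi}^T\eta\,\omega_i^T.
\end{equation}
The barrier contains none of the weights $P_i$, so it does not jump at a switch.

\begin{lemma}\label{lem:guide}
For every admissible plant, all initial gains, every measurable $\chi$ and every $d$ with $\|d\|\le\bar d$, the closed-loop solution exists on $[0,\infty)$ and
\[
\|e(t)-z(t)\|<\epsilon,\qquad\|w(t)\|<\bar w .
\]
The signals $K_i$ and $\phi_d$ have bounds that do not depend on $\chi$ or $d$. If $x_m,z,v_i$ are bounded, then so are $x,u_i,\dot K_i$. If in addition $\bar d=0$, then $\eta(t)\to0$.
\end{lemma}

\begin{proof}
Let $\tilde K_i=K_i-[K_{xi}^*,K_{ri}^*,K_{fi}^*]$. From \eqref{eq:err}, \eqref{eq:guide} and \eqref{eq:law},
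\begin{equation}\label{eq:eta}
\epsilon\dot\eta=\epsilon A_m\eta-\bar w\eta+d+\sum_i\chi_iB_i\tilde K_i\omega_i,\qquad\eta(0)=0.
\end{equation}
There is a unique maximal solution in the open set $\|\eta\|<1$. Along it, consider
\[
V=\phi(\|\eta\|^2)+\sum_i\mathrm{tr}(\tilde K_i^TM_i\tilde K_i).
\]
Since $M_iS_i^TB_{mi}^T=B_i^T$, the $i$-th trace has derivative $-2\epsilon^{-1}\chi_i\phi_d\,\eta^TB_i\tilde K_i\omega_i$. These terms cancel the contribution of the sum in \eqref{eq:eta}, and we obtain
\begin{equation}\label{eq:Vdot}
\dot V=\frac{2\phi_d}{\epsilon}\eta^T(\epsilon A_m\eta-\bar w\eta+d)\le-\frac{2(\bar w-a\epsilon)}{\epsilon}\phi_d\|\eta\|(\|\eta\|-\eta_0)\le0,
\end{equation}
because $\phi_d=0$ when $\|\eta\|\le\eta_0$. Thus $V\le V(0)$. This bounds $K_i$ and confines $\eta$ to a compact subset of the open unit ball, uniformly in $\chi$ and $d$. The equations for $x_m$ and $z$ then have at most linear growth, so the solution is global.

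If $x_m,z,v_i$ are bounded, then so are $x=x_m+z+\epsilon\eta$, $\omega_i$, $u_i$, $\dot K_i$ and $\dot\eta$. For $\bar d=0$ we have $\phi_d\ge2\|\eta\|^2$, so $\|\eta\|^4$ is integrable by \eqref{eq:Vdot}. It is also uniformly continuous, and therefore tends to zero.
\end{proof}

\subsection{Stability Analysis}

We can now solve the problem of Section~\ref{sec:pre}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $d=0$, and let $\tau\in(0,\infty)^s$. The following statements are equivalent.
\begin{enumerate}
\item[(1)] $\tau_i\ge\tau_i^*$ for all $i\in\I$.
\item[(2)] For each $\bar\vartheta\in(0,1)$, there are $\epsilon$, $\bar w$ and an auxiliary law such that the controller \eqref{eq:guide}--\eqref{eq:law} achieves \eqref{eq:goal} for every admissible plant, all initial gains, all $r$ and $x_m(0)$, every $\sigma\in\Sigma(\tau)$, and every initial error with $\|e(0)\|_P\le\bar\vartheta\rho_0$.
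\item[(3)] For some admissible plant and some $r$ and $x_m(0)$, each initial mode and each initial error with $\|e(0)\|_P<\rho_0$ admit a causal controller that achieves \eqref{eq:goal} for all $\sigma\in\Sigma(\tau)$ starting in that mode. This controller may use the plant parameters.
\end{enumerate}
Under (1), the design in (2) can be chosen with the following further properties. The signals $K_i,z,v_i$ are bounded. Whenever $x_m$ is bounded, $x,u_i,\dot K_i$ are bounded and $e(t)\to0$. All conclusions for this design except $e(t)\to0$ persist under disturbances with any known bound $\bar d<\bar w$, after decreasing $\epsilon$ if necessary.
\end{theorem}

\begin{proof}
Clearly (2) implies (3).

\textit{(3) implies (1).} Fix $i$ and $\xi$ with $\|\xi\|_{P_i}<\rho_0$. Let $e$ be the error produced by the controller from $e(0)=\xi$ under $\sigma\equiv i$. Multiplying \eqref{eq:err} by $N_i$ shows that $e$ satisfies \eqref{eq:T1}, and \eqref{eq:goal} gives $e(t)\in\rho(t)\E_i$.

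Take any $t\ge\tau_i$ and $j\in\J_i$. The signal with a single switch from $i$ to $j$ at time $t$ belongs to $\Sigma(\tau)$. By causality and continuity, it produces the same value $e(t)$. Hence $\|e(t)\|_{P_j}<\rho(t)$. So $e$ is a transfer of duration $\tau_i$ from $\xi$. By Lemma~\ref{lem:dual}, such transfers also exist from the boundary of $\rho_0\E_i$. Therefore $\tau_i\ge\tau_i^*$.

\textit{(1) implies (2) and the further properties.} Expanding both sides verifies the identity
\[
\rho_0\rho(t+t')-\rho(t)\rho(t')=\rho_\infty(\rho_0-\rho_\infty)(1-\ee^{-lt})(1-\ee^{-lt'}).
\]
Let $\underline\tau=\min_i\tau_i$ and $\beta=1-\rho_\infty(\rho_0-\rho_\infty)(1-\ee^{-l\underline\tau})^2/\rho_0^2\in(0,1)$. Since $\rho\le\rho_0$, the identity gives
\begin{equation}\label{eq:super}
\frac{\rho(t)\rho(t')}{\rho_0\rho(t+t')}\le
\begin{cases}1,&t,t'\ge0,\\ \beta,&t,t'\ge\underline\tau.\end{cases}
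\end{equation}
Set
\[
\delta=\tfrac15\min\{1-\bar\vartheta,1-\beta\},\qquad
G=\max_{i,j}\int_0^\infty\|P_j^{1/2}\ee^{A_{mi}t}\|\dd t,\qquad
\bar w=\frac{\delta\rho_\infty}{G}.
\]
For $\bar d\in[0,\bar w)$, choose $\epsilon>0$ with $a\epsilon<\bar w-\bar d$ and $c_P\epsilon\le\delta\rho_\infty$. If mode $i$ is active on $[t_k,t_{k+1})$, use the input of Lemma~\ref{lem:real},
\[
v_i(t)=v_i^{z(t_k)}(t-t_k),
\]
and put $v_j=0$ for $j\ne i$. Here $t_{k+1}=\infty$ if there is no further switch. Lemma~\ref{lem:guide} applies, and on this interval
\begin{equation}\label{eq:voc}
z(t)=y_i^{z(t_k)}(t-t_k)+\int_{t_k}^t\ee^{A_{mi}(t-t')}w(t')\dd t'.
\end{equation}
Define
\[
\vartheta_k=\frac{\|z(t_k)\|_{P_{\sigma(t_k)}}}{\rho(t_k)},\qquad
\delta_k=\frac{G}{\rho_\infty}\sup_{t\ge t_k}\|w(t)\|\le\delta .
\]

\textit{Phase 1: between switches.} Combining \eqref{eq:real}, \eqref{eq:super} and \eqref{eq:voc} gives
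\begin{equation}\label{eq:flow}
\frac{\|z(t)\|_P}{\rho(t)}\le(1+\delta)\vartheta_k\frac{\rho(t_k)\rho(t-t_k)}{\rho_0\rho(t)}+\delta_k\le(1+\delta)\vartheta_k+\delta_k .
\end{equation}

\textit{Phase 2: at switches.} We have $t_{k+1}-t_k\ge\tau_i$ and $\sigma(t_{k+1})\in\J_i$, so \eqref{eq:real} also holds in the norm of the new mode. For $k\ge1$, both $t_k$ and $t_{k+1}-t_k$ are at least $\underline\tau$, and the second case of \eqref{eq:super} applies. Thus
\begin{equation}\label{eq:jump}
\vartheta_1\le(1+\delta)\vartheta_0+\delta_0,\qquad
\vartheta_{k+1}\le\beta(1+\delta)\vartheta_k+\delta_k\quad(k\ge1).
\end{equation}

From $\vartheta_0\le\bar\vartheta\le1-5\delta$ we get $\vartheta_1\le1-3\delta$. If $k\ge1$ and $\vartheta_k\le1-3\delta$, then $\vartheta_{k+1}\le\beta+\delta\le1-3\delta$. Hence $\vartheta_k\le1-3\delta$ for all $k$, and \eqref{eq:flow} yields $\|z(t)\|_P<(1-\delta)\rho(t)$. Consequently
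\[
\|e(t)\|_P\le\|z(t)\|_P+c_P\epsilon<\rho(t)\qquad\text{for all }t\ge0.
\]
Since $z$ is bounded, so are the $v_i$ by Lemma~\ref{lem:real}. The remaining boundedness claims follow from Lemma~\ref{lem:guide}.

Finally, let $\bar d=0$ and let $x_m$ be bounded. Then $\eta\to0$ and $w\to0$. If there are finitely many switches, \eqref{eq:voc} on the last interval gives $z\to0$. Otherwise $\delta_k\to0$. Since $\beta(1+\delta)<1$, \eqref{eq:jump} gives $\vartheta_k\to0$, and \eqref{eq:flow} gives $z\to0$. In both cases $e=z+\epsilon\eta\to0$.
\end{proof}

\begin{remark}
Theorem~1 of \citet{LiuBuss2021} assumes $A_{mi}^TP_i+P_iA_{mi}=-Q_i\prec0$. With $\mu=\max_{i,j}\lambda_{\max}(P_i)/\lambda_{\min}(P_j)>1$ and design constants $h,g>0$, it requires $\sqrt\mu\,g/h<\rho_\infty$ and
\[
l<h<\min_i\frac{\lambda_{\min}(Q_i)}{2\lambda_{\max}(P_i)},\qquad
\tau_D\ge\frac1{h-l}\ln\frac{\sqrt\mu\,(\rho_\infty-g/h)}{\rho_\infty-\sqrt\mu\,g/h}.
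\]
For $y=P_i^{-1}q$ we have $-q^TA_{mi}P_i^{-1}q=\frac12y^TQ_iy$ and $q^TP_i^{-1}q=y^TP_iy$. Hence $\alpha_i>h>l>l_0$, and Lemma~\ref{lem:finite} gives
\[
\tau_i^*<\frac{\ln\sqrt\mu}{h-l}<\tau_D .
\]
Their Lemma~2 shows that $x_m$ is bounded under these conditions. Theorem~\ref{thm:main} therefore covers all their cases, with a different controller, and their dwell time is always strictly above the threshold. Their design, like ours, is tuned to the size of the initial error. Boundedness of $x_m$ cannot be dropped from the stability claim, because it follows from \eqref{eq:goal} and boundedness of $x$.
\end{remark}

The thresholds account for all initial errors inside the bound. Smaller initial errors can allow faster switching, even without a common Lyapunov matrix.

\begin{corollary}\label{cor}
Let $\Sigma$ be any class of measurable signals $\chi$. Suppose that, for some matrices $F_i$ and constants $c,\lambda>0$, the transition matrix of $\sum_i\chi_i(A_{mi}+B_{mi}F_i)$ satisfies $\|\Phi(t,t')\|\le c\,\ee^{-\lambda(t-t')}$ for all $\chi\in\Sigma$ and $t\ge t'\ge0$. If
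\[
\inf_{t\ge0}\Big[\rho(t)-c_Pc\big(\ee^{-\lambda t}\|e(0)\|+\bar d/\lambda\big)\Big]>0,
\]
then the controller with $v_i=F_iz$, $\bar w=\bar d+2a\epsilon$ and sufficiently small $\epsilon$ achieves \eqref{eq:goal} for all admissible plants and all $\chi\in\Sigma$. The displayed condition always holds if $e(0)=0$ and $\bar d=0$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:guide} and variation of constants in \eqref{eq:guide} give $\|e(t)\|\le c\,\ee^{-\lambda t}\|e(0)\|+c\bar w/\lambda+\epsilon$. Multiply by $c_P$ and take $\epsilon$ small.
\end{proof}

\section{Robust Adaptive Control}
\label{sec:robust}

Theorem~\ref{thm:main} tolerates small disturbances. We now fix any $\bar d>0$, an initial error $e_0$, and a nonempty class $\Sigma$ of measurable signals $\chi$. We compare the adaptive loop with the completely known system
\begin{equation}\label{eq:ideal}
\dot y=\sum_i\chi_i(A_{mi}y+B_{mi}v_i)+d,\qquad y(0)=e_0.
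\end{equation}
An \emph{ideal law} is a causal map $(\chi,d)\mapsto(v_1,\dots,v_s)$ with $\|v_i(t)\|\le\bar v$, where $\bar v>0$ depends only on the law. It may use the current disturbance. Define the optimal level
\[
\gamma^*=\inf_{\text{ideal laws}}\ \sup_{\chi\in\Sigma,\ \|d\|\le\bar d,\ t\ge0}\frac{\|y(t)\|_P}{\rho(t)}\in[0,\infty].
\]

\begin{theorem}\label{thm:robust}
Let Assumption~\ref{ass} hold, with $\bar d>0$ and $e(0)=e_0$.
\begin{enumerate}
\item[(1)] For any admissible plant, every causal controller that keeps $x$ and the $u_i$ bounded uniformly in $(\chi,d)$ has $\sup_{\chi,d,t}\|e(t)\|_P/\rho(t)\ge\gamma^*$.
\item[(2)] For each $\gamma>\gamma^*$, there are $\epsilon$, $\bar w$ and an auxiliary law such that \eqref{eq:guide}--\eqref{eq:law} gives $\|e(t)\|_P<\gamma\rho(t)$ for all $t\ge0$, all admissible plants, all initial gains, all $\chi\in\Sigma$ and all $\|d\|\le\bar d$. The signals $K_i,z,v_i$ are bounded uniformly in $(\chi,d)$. So are $x,u_i,\dot K_i$ if $x_m$ is.
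\end{enumerate}
\end{theorem}

\begin{proof}
For (1), the brackets in \eqref{eq:err} define an ideal law with $y=e$.

For (2), we turn an ideal law into a Lipschitz feedback by aiming at a stable bridge in the sense of \citet{Krasovskii1988}. Take an ideal law with level $\gamma'<\gamma$ and bound $\bar v$, and choose $\delta>0$ with $(1+2\delta)\gamma'<\gamma$. Put $\bar d'=(1+2\delta)\bar d$ and $\bar v'=(1+2\delta)\bar v$. For $\chi\in\Sigma$, let
\[
\C(t)=(1+2\delta)\,\overline{\mathrm{conv}}\{\pm y(t;\chi,d):\|d\|\le\bar d\}.
\]
This compact convex set depends only on the past of $\chi$. We have $e_0\in\C(0)$, and $\|\pi\|_P\le(1+2\delta)\gamma'\rho(t)$ for all $\pi\in\C(t)$. The trajectories $y$ are equi-Lipschitz on bounded intervals, so $\C$ is locally Lipschitz in the Hausdorff metric.

\textit{Step 1: invariance.} Let $\pi\in\C(t)$, $\|q\|=1$ and $\nu>0$. We claim that, under the constant disturbance $\bar d'q$, some inputs bounded by $\bar v'$ steer the dynamics \eqref{eq:ideal} from $\pi$ at time $t$ into $\C(t+\nu)$.

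For $\pi=\pm(1+2\delta)y(t;\chi,d)$, continue $d$ by $\pm\bar dq$ after time $t$, apply the ideal law, and multiply the trajectory by $\pm(1+2\delta)$. The points $\pi$ with the claimed property form a closed convex set. Indeed, the end point is an affine function of $\pi$ plus the contribution of the inputs, and the latter ranges over a compact convex set. This proves the claim.

\textit{Step 2: the auxiliary law.} Set $\bar w=(1+\delta)\bar d$, and choose $\epsilon>0$ and $\kappa$ with
\[
2a\epsilon\le\delta\bar d,\qquad 2c_P\epsilon\le\big(\gamma-(1+2\delta)\gamma'\big)\rho_\infty,\qquad\kappa=\frac{(\bar v')^2}{\epsilon\delta\bar d}.
\]
With $\Pi_t$ the Euclidean projection onto $\C(t)$, let
\[
v_i(t,z)=-\kappa B_{mi}^T(z-\Pi_tz).
\]
This law is continuous in $t$ and uniformly Lipschitz in $z$. Since $\bar w>\bar d+a\epsilon$, Lemma~\ref{lem:guide} applies.

\textit{Step 3: the distance to $\C$.} The function $D(t)=\mathrm{dist}(z(t),\C(t))$ is locally Lipschitz, and $D(0)=0$. Almost every $t$ is a Lebesgue point of $\chi$ at which $D$ is differentiable and \eqref{eq:guide} holds. Consider such a $t$ with $D(t)>0$, and put $\pi=\Pi_tz(t)$ and $q=(z(t)-\pi)/D(t)$. Step~1 provides inputs $v_i^\nu$, bounded by $\bar v'$, and a point of $\C(t+\nu)$ of the form
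\[
\pi_\nu=\pi+\nu\big(A_m(t)\pi+\bar d'q\big)+\sum_i\int_t^{t+\nu}\chi_iB_{mi}v_i^\nu\dd t'+o(\nu).
\]
Expanding $D(t+\nu)\le\|z(t+\nu)-\pi_\nu\|$ to first order gives
\begin{align*}
\dot D&\le aD+\sum_i\chi_i\big(\bar v'\|B_{mi}^Tq\|-\kappa D\|B_{mi}^Tq\|^2\big)+\bar w-\bar d'\\
&\le aD+\frac{(\bar v')^2}{4\kappa D}-\delta\bar d .
\end{align*}
The last expression is nonpositive for $D\in[\epsilon/2,\epsilon]$. Thus $D\le\epsilon/2$ at all times, and
\[
\|e(t)\|_P\le(1+2\delta)\gamma'\rho(t)+\tfrac32c_P\epsilon<\gamma\rho(t).
\]
The bound on $D$ also bounds $z$ and $v_i$ uniformly. The other uniform bounds follow from Lemma~\ref{lem:guide}, from $x=x_m+e$ and from \eqref{eq:law}.
\end{proof}

\begin{remark}
The robust design of \citet{LiuBuss2021} needs diagonal $M_i$, known bounds on the gains, a strengthened Lyapunov inequality and a dwell time. Theorem~\ref{thm:robust} achieves \eqref{eq:goal} without these requirements whenever $\gamma^*<1$. It does not decide the case $\gamma^*=1$, and it gives no closed form for $\gamma^*$ or $\C$. Corollary~\ref{cor} is an explicit but possibly conservative alternative.
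\end{remark}

\begin{remark}
If $\Sigma$ contains all measurable signals, the hull defining $\C(t)$ can be taken over $\chi$ as well. The proof is unchanged, because any past signal can be continued by the actual one. The auxiliary law is then a fixed continuous function of $(t,z)$, as it is in Corollary~\ref{cor}. Suppose that the regions partition the state space and that $d$ is continuous. Allowing $\chi_i>0$ only when $x\in\overline{\Omega_i}$ turns the closed loop into an upper semicontinuous differential inclusion with nonempty compact convex values, on each interval where $r$ is continuous. Such an inclusion has local solutions, and each solution has measurable weights $\chi$ \citep{Filippov1988}. By Lemma~\ref{lem:guide}, they all extend to $[0,\infty)$. The guarantees then hold for all of them, sliding solutions included.
\end{remark}

\section{Numerical Validation}
\label{sec:example}

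We evaluate the thresholds for the two-mass benchmark of \citet{LiuBuss2021}, which originates in \citet{Kersting2017}. The values come from a closed formula, and no simulation is involved. The positions are $x_1,x_3$, the velocities are $x_2,x_4$, and both masses are actuated. The regions $\Omega_1,\Omega_2,\Omega_3$ are given by $|x_3-x_1|\le1$, $x_3-x_1>1$ and $x_3-x_1<-1$. Hence $\J_1=\{2,3\}$ and $\J_2=\J_3=\{1\}$.

Each $A_{mi}$ has two equal diagonal blocks $\left[\begin{smallmatrix}0&1\\-\varpi_i^2&-2\varpi_i\end{smallmatrix}\right]$, with $\varpi_i=5,4,7$. The corresponding blocks of $B_{mi}$ are $[0,\varpi_i^2]^T$, and $f_{m1}=0$. The weights $P_1,P_2,P_3$ also have two equal blocks each, namely
\[
\begin{bmatrix}140&2\\2&5.2\end{bmatrix},\qquad
\begin{bmatrix}121.25&3.125\\3.125&6.64\end{bmatrix},\qquad
\begin{bmatrix}182.857&1.02\\1.02&3.644\end{bmatrix}.
\]
Moreover, $\rho_0=10$, $\rho_\infty=1.5$ and $l=0.02$, so $l_0=0.017$.

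Split $y$ into positions $y_p$ and velocities $y_v$. Then \eqref{eq:T1} says that $\dot y_p=y_v$, with $y_v$ free. Completing the square gives
\[
\|y\|_{P_i}^2=\varsigma_i\|y_p\|^2+c_i\|y_v+k_iy_p\|^2,
\]
with $\varsigma\approx(139.231,119.779,182.571)$, $k\approx(0.3846,0.4706,0.2799)$ and $c=(5.2,6.64,3.644)$. Put $Z=\sqrt{\varsigma_i}\|y_p\|/\rho$ and $b_i=\sqrt{\varsigma_i/c_i}$. The constraint $y\in\rho\E_i$ implies
\begin{equation}\label{eq:Z}
\dot Z\ge-(k_i+\dot\rho/\rho)Z-b_i\sqrt{1-Z^2},
\end{equation}
with equality for $y_v=-k_iy_p-\rho\sqrt{(1-Z^2)/c_i}\;y_p/\|y_p\|$.

Let $j$ maximize $\varsigma_j$ over $\J_i\cup\{i\}$. Membership in $\rho\F_i$ requires $Z\le Z_i=\sqrt{\varsigma_i/\varsigma_j}$. Conversely, once $Z\le Z_i$, the choice $y_v=-k_jy_p$ keeps $y$ in $\rho\F_i$ forever. This holds because $k_j>l_0$ and $\varsigma_{j'}+c_{j'}(k_{j'}-k_j)^2\le\varsigma_j$ for all $j'\in\J_i\cup\{i\}$. Since $-l_0\le\dot\rho/\rho<0$, we conclude that $T_i(k_i)\le\tau_i^*\le T_i(k_i-l_0)$, where
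\[
T_i(k)=\int_{Z_i}^1\frac{\mathrm{d}Z}{kZ+b_i\sqrt{1-Z^2}}
=\frac{b_i\arccos Z_i-k\ln\big(Z_i+\frac{b_i}{k}\sqrt{1-Z_i^2}\big)}{b_i^2+k^2}.
\]
Inserting the data gives
\[
0.069\,\mathrm{s}<\tau_1^*<0.070\,\mathrm{s},\qquad0.051\,\mathrm{s}<\tau_2^*<0.053\,\mathrm{s},\qquad\tau_3^*=0.
\]
If all transitions are allowed, only $\tau_2^*$ changes, to a value between $0.099$\,s and $0.101$\,s. \citet{LiuBuss2021} require $24$\,s, and no choice of their $h$ and $g$ brings their bound below $8.6$\,s.

The matrix $\left[\begin{smallmatrix}40&3\\3&1\end{smallmatrix}\right]$ is a common Lyapunov matrix for the three reference blocks, so $x_m$ is bounded under any switching. With a dwell time of $0.07$\,s and $d=0$, Theorem~\ref{thm:main} therefore gives \eqref{eq:goal}, bounded signals and $e(t)\to0$.

In this example, knowing the partition does not remove the lower bound. Take any $0<t'<t''<0.069$. Start in mode 1 with $x_m(0)=0$, with $e_p(0)$ parallel to $[1,1]^T$, and with $e_v(0)=-k_1e_p(0)$. By \eqref{eq:Z}, we can choose $Z(0)<1$ so close to $1$ that $Z>Z_1$ up to time $t''$, as long as \eqref{eq:goal} holds in mode 1. During that time $\|e_v\|<4.4$, and hence $|e_3-e_1|<0.43$.

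Apply $r=0$ before $t'$ and $r=[0,-L]^T$ afterwards. In mode 1, this gives $x_{m1}=0$, $x_{m3}\le0$ and, for large $L$, $x_{m3}(t'')<-1.43$. Unless it has already violated \eqref{eq:goal}, the plant must therefore make its first switch during $(t',t'')$, into $\Omega_3$. There $Z>Z_1$ means $\|e\|_{P_3}>\rho$. Thus every controller fails, although no switch occurs before $t'$ while the bound holds.

\section{Conclusion}

Under the standard matching assumptions, we have found the exact positive dwell times for which the performance bound can be enforced from all initial errors inside it, against all switching signals with those dwell times. They are the same for known and for unknown parameters. Under bounded unmatched disturbances, the optimal performance level is also unaffected by parameter uncertainty. The constants in our design are not optimized, and the constructions can require very fast adaptation and large inputs. The corresponding thresholds under input limits or measurement noise remain to be determined.

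\appendix

\section{Proof of Lemma \ref{lem:dual}}
\label{app:dual}

In the appendices, we write $A,B,N$ for $A_{mi},B_{mi},N_i$. This proof follows the classical duality argument for minimum norm problems \citep{Luenberger1969}.

For bounded measurable $y$, let $Y(t)$ be the right-hand side of \eqref{eq:T1}. Every test function satisfies $q=Nq$, so integration by parts gives
\[
q(0)^T\xi+\int_0^\infty(\dot q+A^Tq)^Ty\dd t=\int_0^\infty\dot q^T(Ny-Y)\dd t.
\]
Since $q(0)$ is free, $\dot q$ ranges over all bounded, measurable, compactly supported functions with values in the range of $N$. Hence \eqref{eq:T1} is equivalent to
\begin{equation}\label{eq:weak}
\int_0^\infty(\dot q+A^Tq)^Ty\dd t=-q(0)^T\xi\qquad\text{for all test functions }q.
\end{equation}
The sets $\E_i$ and $\F_i$ are symmetric, so \eqref{eq:weak} and \eqref{eq:T2} imply \eqref{eq:dual}.

Conversely, assume \eqref{eq:dual}. The expression
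\[
\|\psi\|_*=\int_0^T\rho H_{\E_i}(\psi)\dd t+\int_T^\infty\rho H_{\F_i}(\psi)\dd t
\]
is an equivalent norm on $\mathcal{L}_1([0,\infty),\R^n)$. Applying \eqref{eq:dual} to $\pm q$ shows that $\dot q+A^Tq\mapsto-q(0)^T\xi$ is a well-defined linear functional of norm at most one. By the Hahn--Banach theorem, there is a $y\in\mathcal{L}_\infty$ satisfying \eqref{eq:weak} and $\int\psi^Ty\dd t\le\|\psi\|_*$ for all $\psi\in\mathcal{L}_1$. Taking for $\psi$ the indicator of a bounded measurable set times a rational vector gives \eqref{eq:T2} a.e.

Both sides of \eqref{eq:dual} are continuous in $(\xi,T)$, which proves closedness. A transfer of duration $T$ is also a transfer of every longer duration, so a finite infimum in \eqref{eq:tau} is attained.\qed

\section{Proof of Lemma \ref{lem:finite}}
\label{app:finite}

If $N=0$, then $y=0$ is a transfer from every $\xi$, and $\tau_i^*=0$. Assume $N\ne0$, and put $X=P_i^{-1}$.

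Suppose that $l_0\le\alpha_i$, and let $\xi\in\rho_0\E_i$. The map $NX$ is invertible on $\ker B^T$. Define $q(t)\in\ker B^T$ by
\[
NX\dot q=NAXq,\qquad NXq(0)=N\xi .
\]
Then $y=Xq$ satisfies \eqref{eq:T1}, and $\|y\|_{P_i}^2=q^TXq$. At $t=0$, this equals $q(0)^T\xi\le\|y(0)\|_{P_i}\rho_0$, so $\|y(0)\|_{P_i}\le\rho_0$. Furthermore,
\[
\frac{\mathrm{d}}{\mathrm{d}t}\,q^TXq=2q^TAXq\le-2\alpha_iq^TXq .
\]
Thus $\|y(t)\|_{P_i}\le\rho_0\ee^{-\alpha_it}$. Convexity of the exponential gives $\rho(t)\ge\rho_0\ee^{-l_0t}$, so $y(t)\in\rho(t)\E_i$ for all $t$. Since $\alpha_i>0$ and $\rho\ge\rho_\infty$, we have $y(t)\in\rho(t)\F_i$ after a finite time that does not depend on $\xi$. This holds in particular when $\sqrt{\mu_i}\,\ee^{-\alpha_it}\le\ee^{-l_0t}$, which proves the upper bound.

Conversely, let $\tau_i^*<\infty$. Take $q\in\ker B^T$ with $q^TXq=1$, and a transfer $y$ from $\xi=\rho_0Xq$. The continuous function $\psi(t)=\rho_0+\int_0^tq^TAy\dd t'$ equals $q^Ty(t)$ a.e. Hence $\psi\le\rho$, with equality at $t=0$. For a.e.\ $t$,
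\[
\|y(t)-\xi\|_{P_i}^2=\|y(t)\|_{P_i}^2-2\rho_0\psi(t)+\rho_0^2\le2\rho_0(\rho_0-\psi(t)),
\]
and the right-hand side tends to zero as $t\to0$. So $\psi$ has the right derivative $q^TA\xi$ at $0$. It follows that $\rho_0q^TAXq\le\dot\rho(0)=-l_0\rho_0$. As $q$ was arbitrary, $l_0\le\alpha_i$.\qed

\section{Proof of Lemma \ref{lem:real}}
\label{app:real}

Let $\G(t)=\rho(t)\E_i$ for $t<\tau_i$ and $\G(t)=\rho(t)\F_i$ for $t\ge\tau_i$. These closed convex sets decrease with $t$ and contain a fixed ball around the origin.

First fix $\xi\in\rho_0\E_i$. By Lemma~\ref{lem:dual}, it has a transfer $y$ of duration $\tau_i$. For $0<\nu<\min\{1,\tau_i\}$, put
\[
\bar y(t)=\frac1\nu\int_t^{t+\nu}y\dd t',\qquad\lambda(t)=\max\{0,1-t/\nu\},\qquad
\hat y=\ee^{-\nu t}\big(\lambda\xi+(1-\lambda)\bar y\big).
\]
All $O(\cdot)$ estimates below are uniform in $t$ and $\nu$. The function $\bar y$ is Lipschitz, and $\bar y(t)\in\G(t)$ for every $t$. By \eqref{eq:T1}, we have $N\dot{\bar y}=NA\bar y$, and $N(\bar y-\xi)=O(\nu)$ on $[0,\nu]$. Also $\hat y(0)=\xi$, $\hat y(t)\in\rho_0\E_i$ for $t\le\nu$, and $\hat y(t)\in\G(t)$ for $t\ge\nu$. Thus $\hat y(t)\in(1+O(\nu))\G(t)$ for all $t$.

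Let $\psi=\dot{\hat y}-A\hat y$. For fixed $\nu$, it is bounded by a constant times $\ee^{-\nu t}$. Its unactuated part is
\[
N\psi=-\nu N\hat y+\ee^{-\nu t}\big(\dot\lambda N(\xi-\bar y)-\lambda NA\xi\big),
\]
which is $O(1)$ on $[0,\nu]$ and $O(\nu)$ afterwards. The bounded input $v=B^+\psi$ satisfies $Bv=\psi-N\psi$. From $\xi$, it generates the trajectory
\[
\hat y(t)-\int_0^t\ee^{A(t-t')}N\psi(t')\dd t'.
\]
Since $A$ is Hurwitz, the integral is $O(\nu)$, and the trajectory tends to zero. For sufficiently small $\nu$, the trajectory lies in $\sqrt{1+\delta}\,\G(t)$ for all $t$.

We finish by interpolating between vertices, as in \citet{Gutman1986}. Choose finitely many points $\xi_k\in\rho_0\E_i$ whose convex hull contains $(1+\delta)^{-1/2}\rho_0\E_i$, and construct the above input for each of them. Every $\xi\in\R^n$ can be written as $\sum_k\theta_k\xi_k$ with $\theta_k\ge0$ and $\sum_k\theta_k=\sqrt{1+\delta}\,\|\xi\|_{P_i}/\rho_0$. Let $v_i^\xi$ be the same combination of the inputs. Linearity and the convexity of $\G(t)$ give \eqref{eq:real}, the bound $\|v_i^\xi\|\le c\|\xi\|$, and convergence to zero.\qed

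\end{document}
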